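\documentclass[12pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{assumptions}[equation]{Assumptions}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}{Question}

\title[A sharp scale-mixture principle]{Tridiagonal random matrices, a sharp scale-mixture principle}
\author{Claude}
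\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider symmetric tridiagonal matrices with independent entries. The off-diagonal consists of copies of a variable $b\not\equiv0$, multiplied by a deterministic profile whose absolute values have a limiting distribution $T$. Babet and Popescu gave sufficient conditions, including second moments, for the spectral distribution to converge to a scale mixture. We remove the moment assumptions and prove a converse. If $\liminf_{R\to\infty}\log R\;\p(|Tb|>R)=0$, the scale mixture is the limit if and only if the diagonal is negligible in probability and the absolute profile is locally constant on average. The tail condition is sharp: the converse fails for a profile with $\p(T>R)=O(1/\log R)$. For $b,T\in L^p$, $p\ge1$, we also characterize convergence in probability in $W_p$. The main tool is an exact sum rule for the expected log-determinant.
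\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random tridiagonal matrices were introduced by Dyson \cite{Dy53} as models of disordered chains. They entered classical random matrix theory through Trotter's proof of the semicircle law \cite{Tr84} and the $\beta$-ensembles of Dumitriu and Edelman \cite{DE02}. In the latter models the size of the entries changes slowly along the diagonal. The limiting spectral distribution is then a superposition of the limits of homogeneous models.

This superposition principle has a long history, beginning with Kac, Murdock and Szeg\H{o} \cite{KMS53}. Versions for Jacobi and banded matrices are due to Geronimo, Harrell and Van Assche \cite{GHV88} and to Kuijlaars and Van Assche \cite{KV99}. Bourget and McMillen \cite{BM15} treat deterministic diagonals of vanishing mean variation, and a recent non-Hermitian version is in \cite{GS26}. For independent random entries with moments of all orders and a power profile, the limit was found by Popescu \cite{P09}.

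\medskip
The model of Babet and Popescu \cite{BP25} is, after reversing the basis,
\begin{equation}\label{model}
X_N^\sigma=\begin{bmatrix}
a_{1,N}&\sigma_{1,N}b_1&&\\
\sigma_{1,N}b_1&a_{2,N}&\ddots&\\
&\ddots&\ddots&\sigma_{N-1,N}b_{N-1}\\
&&\sigma_{N-1,N}b_{N-1}&a_{N,N}
\end{bmatrix}.
\end{equation}
All entries are real, the profile $(\sigma_{k,N})$ is deterministic, and the $b_k$ are i.i.d.\ copies of a variable $b$. For each $N$, the $a_{k,N}$ are independent of one another and of $(b_k)$. The case $\sigma\equiv1$, $a\equiv0$ is called the simple model, and its limiting spectral distribution is denoted by $\mu_b$.

\begin{theorem}[Theorem 1.12 in \cite{BP25}]\label{BP}
Suppose that $\E b^2<\infty$, that $\frac1N\sum_k\E a_{k,N}^2\to0$, and that the empirical law of the pairs $(\sigma_{k,N},\sigma_{k+1,N})$ converges weakly to the law of $(T,T)$. Then the empirical spectral distribution of $X_N^\sigma$ converges weakly, almost surely, to the law of $TX$, where $X\sim\mu_b$ is independent of $T$. If $T\in L^2$ and the empirical law of the profile converges in $W_2$, the convergence also holds in $W_2$, in probability. The Stieltjes transform of $\mu_b$ is given by a random continued fraction for $\Im z>\sqrt{\E b^2}$.
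\end{theorem}

One stated aim of \cite{BP25} is to find nearly optimal conditions on the profile. Our aim is to find the exact ones, so the main question is the converse: does the limit $TX$ force the profile to be locally constant?

The closest earlier converse known to us is deterministic and homogeneous. Simon \cite{Si09} proved that the Jacobi parameters of a regular measure with essential support $[-2,2]$ converge to the free ones in Ces\`aro mean. For bounded models of the form \eqref{model} one can compare second and fourth moments, as \cite{BP25} does for a block profile and an alternating one. Under the hypotheses of Theorem~\ref{BP}, however, $TX$ need not have a finite moment of any positive order. We show that the converse holds up to a logarithmic tail threshold, and that it can fail at this threshold.

\subsection{Preliminaries}

We write $\cL(Y)$ for the law of $Y$ and $\Rightarrow$ for weak convergence. The empirical spectral distribution (ESD) of an $N\times N$ Hermitian matrix $A$ is $\mu_A=\frac1N\sum_j\delta_{\lambda_j(A)}$. The Stieltjes transform is $S_\mu(z)=\int(z-x)^{-1}d\mu(x)$ for $z\in\C^+$, and $W_p$ is the Wasserstein distance.

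Let $d_K$ be the uniform distance between distribution functions, and let $\TV(f)$ be the total variation of a continuous function $f$. The rank inequality \cite{Bai99} and integration by parts give
\begin{equation}\label{rank}
d_K(\mu_A,\mu_B)\le\frac{\operatorname{rank}(A-B)}N,\qquad
\Big|\int f\,d(\mu-\mu')\Big|\le\TV(f)\,d_K(\mu,\mu').
\end{equation}

The off-diagonal entries of a symmetric tridiagonal matrix are called edges. Changing one edge is a perturbation of rank at most two. Conjugation by diagonal sign matrices shows that the spectrum depends on the edges only through their absolute values.

Let $\cP$ be the Polish space of probability measures on $[0,\infty)$, with the metric
\[
d(\nu,\nu')=\sup\Big\{\int f\,d(\nu-\nu'):\ \|f\|_\infty+[f]_{\rm Lip}\le1\Big\}.
\]
For $c\sim\nu$ and $R>0$, put $\nu^R=\cL(c\wedge R)$.

\subsection{Main result}

The standing assumptions involve no moments. The second one only serves to define $T$.

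\begin{assumptions}\label{ass}
The entries of \eqref{model} are independent as described above, and
\begin{itemize}
\item[(A1)] $\p(b\ne0)>0$;
\item[(A2)] $\frac1{N-1}\sum_{k<N}\delta_{|\sigma_{k,N}|}\Rightarrow\cL(T)$ for some random variable $T\ge0$.
\end{itemize}
\end{assumptions}

We take $T$, $b$ and $X\sim\mu_b$ independent. The measure $\mu_b$ is constructed for every law of $b$ in Section~\ref{s:simple}. The two conditions that govern convergence are
\begin{gather}
\frac1N\sum_{k=1}^N\E\big(1\wedge|a_{k,N}|\big)\longrightarrow0,\tag{C1}\label{C1}\\
\frac1N\sum_{k=1}^{N-2}1\wedge\big||\sigma_{k+1,N}|-|\sigma_{k,N}|\big|\longrightarrow0.\tag{C2}\label{C2}
\end{gather}
The converse uses the logarithmic tail condition
\begin{equation}\tag{LT}\label{LT}
\liminf_{R\to\infty}\ \log R\;\p(|Tb|>R)=0.
\end{equation}

\begin{theorem}\label{main}
Let $X_N^\sigma$ satisfy Assumptions~\ref{ass}.
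\begin{enumerate}
\item[(i)] If \eqref{C1} and \eqref{C2} hold, then $\mu_{X_N^\sigma}\Rightarrow\cL(TX)$ almost surely.

\item[(ii)] Assume \eqref{LT}. If $\E\mu_{X_N^\sigma}\Rightarrow\cL(TX)$, then \eqref{C1} and \eqref{C2} hold. Thus, under \eqref{LT}, these two conditions are necessary and sufficient for weak convergence to $\cL(TX)$, whether in expectation, in probability or almost surely.

\item[(iii)] The value $0$ in \eqref{LT} cannot be replaced by any positive number. For $b\equiv1$, $a\equiv0$ and every $\varepsilon>0$, there is a positive profile satisfying {\rm(A2)} with
\[
\limsup_{R\to\infty}\ \log R\;\p(T>R)\le\varepsilon,
\]
for which \eqref{C2} fails and yet $\mu_{X_N^\sigma}\Rightarrow\cL(TX)$.

\item[(iv)] Let $1\le p<\infty$ and $b,T\in L^p$. Then $W_p(\mu_{X_N^\sigma},\cL(TX))\to0$ in probability if and only if \eqref{C2} holds and
\[
\frac1N\sum_{k\le N}|a_{k,N}|^p\to0\ \text{ in probability},\qquad
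\frac1N\sum_{k<N}|\sigma_{k,N}|^p\to\E T^p.
\]

\item[(v)] For every $z\in\C^+$, the equation $S\stackrel d=1/(z-b^2S)$, with $b$ independent of $S$, has exactly one solution in law on $\{\Im s\le0\}$. Moreover,
\[
S_{\mu_b}(z)=\E\Big[\frac1{z-b_1^2S_1-b_2^2S_2}\Big],
\]
where $S_1,S_2$ are copies of this solution and the four variables are independent.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with Theorem~\ref{BP}]
The hypotheses of Theorem~\ref{BP} imply \eqref{C1}, \eqref{C2} and {\rm(A2)} with $|T|$ in place of $T$. Since $\mu_b$ is symmetric, parts {\rm(i)}, {\rm(iv)} and {\rm(v)} contain that theorem, apart from the trivial case $b\equiv0$. The irrelevance of the signs of the profile was already noted in \cite{BP25}.

Condition \eqref{LT} holds whenever $\E\log(1+|Tb|)<\infty$. If $\E\log(1+|b|)<\infty$, and in particular in the setting of \cite{BP25}, it is equivalent to $\liminf_R\log R\;\p(T>R)=0$. This follows from {\rm(A1)} and the bounds
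\[
\p(|Tb|>R^2)\le\p(T>R)+\p(|b|>R),\qquad
\p(|Tb|>\delta R)\ge\p(T>R)\,\p(|b|>\delta).
\]
Part {\rm(ii)} makes no tightness or moment assumption on the diagonal.
\end{remark}

Parts (i) and (v) rest on classical methods, and the construction of $\mu_b$ is the usual one for the density of states; see \cite{PF92}. The new content is in (ii), (iii) and the necessity in (iv). These come from an identity for bounded independent edges of arbitrary laws $\nu_k$ and any deterministic diagonal:
\[
\E\log\det(I+J^2)=\sum_k\int\log(1+x^2)\,d\mu_{\nu_k}(x)+\text{nonnegative terms}.
\]
Here $\mu_\nu$ is the limit of the simple model with edge law $\nu$. The nonnegative terms detect both the diagonal and the differences between neighbouring edge laws.

Deducing information on the coefficients from an identity with terms of one sign is the method of Killip and Simon \cite{KS03}. The positivity in our identity is a form of reflection positivity, and the resulting inequality resembles the chessboard estimates of \cite{FILS78}. For zero diagonal, $\det(I+iJ)$ is a monomer--dimer partition function \cite{HL72}; see \cite{DK21} for the disordered case. Chessboard estimates usually concern partition functions, whereas here we bound the expectation of a logarithm. We have not found this identity in the literature.

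\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{s:simple} treats the simple model with an arbitrary edge law and proves (v). Section~\ref{s:compact} proves the sum rule. In Section~\ref{s:general} we prove (i) and (ii) in a more general form, Theorem~\ref{general}, where the edge laws need not be dilations of a single law. Part (iv) is proved in Section~\ref{s:W}, and the example in (iii) is built in Section~\ref{s:ex}.

\section{The simple tridiagonal model}\label{s:simple}

Let $m_n(\nu_1,\dots,\nu_{n-1})$ be the expected ESD of the $n\times n$ zero-diagonal matrix with independent edges of laws $\nu_1,\dots,\nu_{n-1}\in\cP$. It is weakly continuous in these laws, because eigenvalues depend continuously on the entries. Write $m_n^\nu=m_n(\nu,\dots,\nu)$.

\begin{lemma}\label{cut}
For $2\le n\le N$,
\[
d_K\Big(m_N(\nu_1,\dots,\nu_{N-1}),\ \frac1{N-n+1}\sum_{k=1}^{N-n+1}m_n(\nu_k,\dots,\nu_{k+n-2})\Big)\le\frac2n+\frac{3n}N.
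\]
\end{lemma}

\begin{proof}
Let $F$ and $F_k$ be the distribution functions of $m_N$ and of the $k$th term of the sum. Fix a residue $r$ modulo $n$. The windows $\{k,\dots,k+n-1\}\subset\{1,\dots,N\}$ with $k\equiv r$ are disjoint and miss at most $2n-2$ vertices. We isolate them by deleting at most $N/n+1$ edges. By \eqref{rank},
\[
\Big|NF-n\sum_{k\equiv r}F_k\Big|\le\frac{2N}n+2n.
\]
Average over $r$ and divide by $N$. Changing the normalization of the sum from $N$ to $N-n+1$ costs at most $n/N$.
\end{proof}

\begin{proposition}\label{dos}
For every $\nu\in\cP$ there is a symmetric probability measure $\mu_\nu$ with $d_K(m_n^\nu,\mu_\nu)\le2/n$ for all $n\ge2$. The map $\nu\mapsto\mu_\nu$ is weakly continuous and commutes with dilations. Moreover,
\begin{equation}\label{clip}
\mu_{\nu^R}([-2R,2R])=1,\qquad d_K(\mu_\nu,\mu_{\nu^R})\le2\nu((R,\infty)).
\end{equation}
\end{proposition}

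\begin{proof}
Lemma~\ref{cut} gives $d_K(m_N^\nu,m_n^\nu)\le2/n+3n/N$. Hence $(m_N^\nu)$ is Cauchy for $d_K$, and its limit satisfies the stated bound. That bound is uniform in $\nu$, so continuity passes to the limit. The other properties hold for each $m_n^\nu$, by conjugation with $\operatorname{diag}((-1)^k)$, by scaling, by the row-sum bound on the norm, and by \eqref{rank}.
\end{proof}

We set $\mu_b=\mu_{\cL(|b|)}$. The next result contains Theorem~\ref{main}(v). Its proof is Weyl's nested-disc argument combined with backward iteration \cite{DF99}.

\begin{proposition}\label{fixed}
Let $\nu\in\cP$, $c\sim\nu$ and $z\in\C^+$. The map $\cL(Y)\mapsto\cL(1/(z-c^2Y))$, with $Y$ independent of $c$, has a unique fixed point $\cL(S)$ among laws on $\{\Im s\le0\}$. Its iterates converge weakly to $\cL(S)$ from every initial law. With independent copies of $c$ and $S$,
\[
S_{\mu_\nu}(z)=\E\Big[\frac1{z-c_1^2S_1-c_2^2S_2}\Big].
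\]
\end{proposition}

\begin{proof}
Put $y=\Im z$ and $g_c(s)=1/(z-c^2s)$. This function maps $\{\Im s\le0\}$ into $\{\Im s<0,\ |s|\le1/y\}$. Let $(c_k)$ be i.i.d.\ with law $\nu$, and let $n\ge3$. Starting from two points $s_{n+1},s'_{n+1}$ of the closed lower half-plane, define $s_k=g_{c_k}(s_{k+1})$ and $v_k=-\Im s_k$, and likewise $s_k',v_k'$. Then
\[
s_k-s_k'=c_k^2s_ks_k'(s_{k+1}-s'_{k+1}),\qquad v_k=|s_k|^2(y+c_k^2v_{k+1}).
\]
Therefore, for $k\le n$,
\[
H_k:=\frac{|s_k-s_k'|}{\sqrt{v_kv_k'}}
=\frac{c_k^2|s_{k+1}-s'_{k+1}|}{\sqrt{(y+c_k^2v_{k+1})(y+c_k^2v'_{k+1})}}.
\]
Since $|s_j|,|s_j'|\le1/y$ for $j\le n$, we get $H_{n-1}\le2c_{n-1}^2/y^2$, and $H_k\le\frac{c_k^2}{y^2+c_k^2}H_{k+1}$ for $k<n$. The range of $g_{c_1}\circ\dots\circ g_{c_n}$ thus has diameter at most
\[
\frac{2c_{n-1}^2}{y^3}\prod_{k=1}^{n-2}\frac{c_k^2}{y^2+c_k^2}.
\]
The expectation of the product tends to zero and the law of $c_{n-1}$ is fixed, so this bound tends to zero in probability. The ranges are nested. Their closures therefore shrink almost surely to a point $S=S(c_1,c_2,\dots)$, and $S=g_{c_1}(S(c_2,c_3,\dots))$.

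The $n$th iterate of $\cL(Y)$ is the law of $g_{c_1}\circ\dots\circ g_{c_n}(Y)$, with $Y$ independent of $(c_k)$. This proves convergence and uniqueness.

For the last formula, let $1<k<N$. By the Schur complement formula, the $k$th diagonal entry of the resolvent of the simple model is $1/(z-c_{k-1}^2s-c_k^2s')$. The four variables here are independent, and the laws of $s,s'$ are the iterates of $\delta_0$ of orders $k-1$ and $N-k$. The expression is bounded and continuous. Take expectations, average over $k$, and let $N\to\infty$.
\end{proof}

We shall use the point $z=i$ in different coordinates. Let $\HH=\{x\in\C:\Re x\ge0\}$. For $\nu\in\cP$ and a probability measure $q$ on $\HH$, define
\[
\Phi_\nu q=\cL\Big(\frac{c^2}{1+x}\Big),\qquad c\sim\nu,\ x\sim q\ \text{ independent}.
\]
This is again a law on $\HH$, and it is jointly weakly continuous in $(\nu,q)$. We extend $\Phi_\nu$ linearly to signed measures.

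\begin{corollary}\label{pi}
For each $\nu\in\cP$ there is a law $\pi_\nu$ on $[0,\infty)$ such that $\Phi_\nu\pi_\nu=\pi_\nu$ and $\Phi_\nu^nq\Rightarrow\pi_\nu$ for every law $q$ on $\HH$. The map $\nu\mapsto\pi_\nu$ is injective.
\end{corollary}

\begin{proof}
If $x_{n+1}=c_n^2/(1+x_n)$, then $s_n=-i/(1+x_n)$ satisfies $s_{n+1}=1/(i-c_n^2s_n)$, and $x_{n+1}=ic_n^2s_n$. Proposition~\ref{fixed} shows that $\Phi_\nu^nq$ has a limit $\pi_\nu$ that does not depend on $q$. The limit is invariant by continuity. Taking $q=\delta_0$ shows that it is carried by $[0,\infty)$.

For injectivity let $x\sim\pi_\nu$ and $\psi(\zeta)=\E(1+x)^{-\zeta}$. Invariance gives
\[
\E\big[x^{i\xi}\ind_{x>0}\big]=\E\big[c^{2i\xi}\ind_{c>0}\big]\,\psi(i\xi),\qquad\xi\in\R.
\]
The function $\psi$ is continuous on $\{\Re\zeta\ge0\}$ and analytic in the interior, and $\psi(0)=1$. By the Schwarz reflection principle, it cannot vanish on a segment of the imaginary axis. Hence $\pi_\nu$ determines $\E[c^{2i\xi}\ind_{c>0}]$ for a dense set of $\xi$, and then for all $\xi$ by continuity. Fourier uniqueness determines $\nu$ on $(0,\infty)$, and hence on $[0,\infty)$.
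\end{proof}

\section{The general tridiagonal model}

We first prove the sum rule for bounded edges. We then apply it to a truncation of the general model, keeping track of the cost of truncating.

\subsection{Compact case}\label{s:compact}

For a finite real signed measure $\alpha$ on $\HH$, put
\[
\widehat\alpha(s)=\int e^{-sx}\,d\alpha(x),\qquad
\|\alpha\|^2=\int_0^\infty|\widehat\alpha(s)|^2\,\frac{e^{-s}}s\,ds\in[0,\infty].
\]
For $\nu\in\cP$ and a law $q$ on $\HH$, define the \emph{defect}
\begin{equation}\label{defect}
D_\nu(q)=\sum_{n\ge0}\big\|\Phi_\nu^nq-\Phi_\nu^{n+2}q\big\|^2\in[0,\infty].
\end{equation}
For $a\in\R$, let $\tau_aq$ be the image of $q$ under $x\mapsto x+ia$. For compactly supported $\nu$, set $\Lambda(\nu)=\int\log(1+x^2)\,d\mu_\nu(x)$.

\begin{theorem}[Sum rule]\label{sumrule}
Let $J$ be a symmetric tridiagonal matrix with deterministic real diagonal $a_1,\dots,a_N$ and bounded independent real edges $c_1,\dots,c_{N-1}$. Put $\nu_k=\cL(|c_k|)$ for $k<N$ and $\nu_N=\delta_0$, and define
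\[
q_1=\delta_{ia_1},\qquad q_{k+1}=\tau_{a_{k+1}}\Phi_{\nu_k}q_k.
\]
Then
\begin{equation}\label{eq:sumrule}
\E\log\det(I+J^2)=\sum_{k=1}^{N-1}\Lambda(\nu_k)+\sum_{k=1}^ND_{\nu_k}(q_k).
\end{equation}
\end{theorem}

\begin{proof}
All measures in this proof are real and compactly supported. Set
\[
V(\alpha,\beta)=\iint\log|1+x+\bar y|\,d\alpha(x)\,d\beta(y),\qquad
L(\alpha)=\int\log|1+x|\,d\alpha(x).
\]
The form $V$ is symmetric.

\smallskip
\noindent\emph{Positivity.}
We use the classical representation
\[
\log(1+w)=\int_0^\infty(1-e^{-sw})\frac{e^{-s}}s\,ds,\qquad\Re w\ge0,
\]
which expresses that the logarithmic kernel is negative definite; see \cite{BCR84}. If $\alpha$ and $\beta$ have total mass zero, Fubini's theorem gives
\[
\langle\alpha,\beta\rangle:=-V(\alpha,\beta)
=\Re\int_0^\infty\widehat\alpha(s)\overline{\widehat\beta(s)}\,\frac{e^{-s}}s\,ds.
\]
Thus $\langle\alpha,\alpha\rangle=\|\alpha\|^2$. For probability measures $q,r$ this yields
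\begin{equation}\label{polar}
2V(q,r)=\|q-r\|^2+V(q,q)+V(r,r).
\end{equation}

\smallskip
\noindent\emph{Symmetry.}
Fix a compactly supported $\nu$, and write $\Phi=\Phi_\nu$ and $\pi=\pi_\nu$. For independent $x\sim q$, $y\sim r$ and $c\sim\nu$,
\[
V(\Phi q,r)+L(q)=\E\log\big|(1+x)(1+\bar y)+c^2\big|.
\]
The right side is symmetric in $q$ and $r$, so
\begin{equation}\label{sym}
V(\Phi q,r)+L(q)=V(q,\Phi r)+L(r).
\end{equation}
The terms in $L$ cancel when we take differences in both arguments. Hence $\langle\Phi\alpha,\beta\rangle=\langle\alpha,\Phi\beta\rangle$ for measures of mass zero.

\smallskip
\noindent\emph{One step.}
Let $\alpha=q-\pi$ and $e_n=\|\Phi^n\alpha\|^2$. By symmetry, $\langle\Phi^n\alpha,\Phi^{n+2}\alpha\rangle=e_{n+1}$. Therefore
\[
e_n-2e_{n+1}+e_{n+2}=\|\Phi^nq-\Phi^{n+2}q\|^2.
\]
The laws $\Phi^nq$ have a common compact support, because $|c^2/(1+x)|\le c^2$, and they converge to $\pi$. The kernel of $V$ is continuous, so $e_n\to0$. Summing over $n$ gives
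\begin{equation}\label{contract}
D_\nu(q)=e_0-e_1=\|q-\pi\|^2-\|\Phi q-\pi\|^2.
\end{equation}
Taking $r=\pi$ in \eqref{sym} gives $L(q)-L(\pi)=V(q,\pi)-V(\Phi q,\pi)$. Together with \eqref{polar} and \eqref{contract}, this becomes
\begin{equation}\label{step}
2L(q)=2L(\pi_\nu)+D_\nu(q)+V(q,q)-V(\Phi_\nu q,\Phi_\nu q).
\end{equation}

\smallskip
\noindent\emph{Summation along the chain.}
Let $P_k\ne0$ be the leading principal minor of order $k$ of $I+iJ$, with $P_0=1$. Then
\begin{equation}\label{rec}
P_{k+1}=(1+ia_{k+1})P_k+c_k^2P_{k-1}.
\end{equation}
Write $P_k/P_{k-1}=1+y_k$. We have $y_1=ia_1$ and $y_{k+1}=ia_{k+1}+c_k^2/(1+y_k)$, where $c_k$ is independent of $y_k$. Thus $y_k\sim q_k$. Since $\det(I+J^2)=|P_N|^2$,
\begin{equation}\label{logdet}
\E\log\det(I+J^2)=2\sum_{k=1}^NL(q_k).
\end{equation}
In the simple model with a compactly supported edge law $\nu$, we have $q_k=\Phi_\nu^{k-1}\delta_0\Rightarrow\pi_\nu$. Dividing \eqref{logdet} by $N$ and letting $N\to\infty$ shows that $\Lambda(\nu)=2L(\pi_\nu)$.

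Now return to $J$ and sum \eqref{step} over the pairs $(\nu_k,q_k)$. The quantity $x+\bar y$ is unchanged when the same imaginary number is added to $x$ and $y$. Hence
\[
V(\Phi_{\nu_k}q_k,\Phi_{\nu_k}q_k)=V(q_{k+1},q_{k+1}),\qquad k<N,
\]
and the terms in $V$ telescope. The boundary terms vanish because $V(q_1,q_1)=0$ and $\Phi_{\nu_N}q_N=\pi_{\nu_N}=\delta_0$. This proves \eqref{eq:sumrule}.
\end{proof}

The next lemma says what small defects imply. It allows unbounded laws, so its constant will not depend on the truncation level.

\begin{lemma}\label{gap}
Let $\cK\subset\cP$ be compact and let $M,\varepsilon>0$. There is $\kappa>0$ with the following property. Let $\nu_0,\nu,\nu'\in\cK$ and $a,a'\in[-M,M]$, let $r$ be any law on $\HH$, and put
\[
q=\tau_a\Phi_{\nu_0}r,\qquad q'=\tau_{a'}\Phi_\nu q.
\]
If $|a'|+d(\nu,\nu')\ge\varepsilon$, then $D_\nu(q)+D_{\nu'}(q')\ge\kappa$.
\end{lemma}

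\begin{proof}
Since $|ia+c^2/(1+x)|\le M+c^2$, the possible laws $q$ form a tight family. For fixed $n$ and $s$, the map $(\nu,q)\mapsto\widehat{\Phi_\nu^nq}(s)$ is continuous. By Fatou's lemma, $D_\nu(q)$ is jointly lower semicontinuous.

Suppose that no $\kappa$ works. Passing to a convergent subsequence of counterexamples, we obtain $\nu,\nu',a',q$ and $q'=\tau_{a'}\Phi_\nu q$ such that
\[
D_\nu(q)=D_{\nu'}(q')=0,\qquad|a'|+d(\nu,\nu')\ge\varepsilon.
\]
By \eqref{defect}, the sequence of continuous functions $\widehat{\Phi_\nu^nq}$ has period two in $n$. By Corollary~\ref{pi}, it converges pointwise to $\widehat{\pi_\nu}$. All its terms therefore equal $\widehat{\pi_\nu}$. In the same way, $\widehat{q'}=\widehat{\pi_{\nu'}}$. It follows that
\[
\widehat{\pi_{\nu'}}(s)=e^{-isa'}\,\widehat{\pi_\nu}(s),\qquad s>0.
\]
Both transforms are strictly positive, since the two laws are carried by $[0,\infty)$. This forces $a'=0$. Uniqueness of Laplace transforms on $[0,\infty)$ then gives $\pi_\nu=\pi_{\nu'}$, and Corollary~\ref{pi} gives $\nu=\nu'$. This is a contradiction.
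\end{proof}

\subsection{The general case}\label{s:general}

Let $J_N$ be a real symmetric tridiagonal matrix with diagonal $(a_{k,N})$ and edges $(c_{k,N})$. For each $N$, these $2N-1$ variables are independent. Put $\nu_{k,N}=\cL(|c_{k,N}|)$ and assume that
\begin{equation}\label{Pi}
\Pi_N:=\frac1{N-1}\sum_{k<N}\delta_{\nu_{k,N}}\Rightarrow\Pi
\end{equation}
for a probability measure $\Pi$ on $\cP$. The candidate limit is $\mu_\Pi=\int\mu_\nu\,d\Pi(\nu)$. The analogues of \eqref{C2} and \eqref{LT} are
\begin{gather}
\frac1N\sum_{k=1}^{N-2}d(\nu_{k,N},\nu_{k+1,N})\longrightarrow0,\tag{C2$'$}\label{C2p}\\
\liminf_{R\to\infty}\ \log R\int\nu((R,\infty))\,d\Pi(\nu)=0.\tag{LT$'$}\label{LTp}
\end{gather}

\begin{theorem}\label{general}
Assume \eqref{Pi}. If \eqref{C1} and \eqref{C2p} hold, then $\mu_{J_N}\Rightarrow\mu_\Pi$ almost surely. Conversely, if \eqref{LTp} holds and $\E\mu_{J_N}\Rightarrow\mu_\Pi$, then \eqref{C1} and \eqref{C2p} hold.
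\end{theorem}

\begin{proof}
We drop the index $N$ from the entries and their laws, and assume without loss of generality that $c_k\ge0$.

\smallskip
\noindent\emph{Sufficiency.}
Fix $f\in C_c^1(\R)$ and $n\ge2$, and let $k$ be uniform on $\{1,\dots,N-n+1\}$. By \eqref{C2p}, $\E\,d(\nu_k,\nu_{k+j})\to0$ for $0\le j\le n-2$. Hence $(\nu_k,\dots,\nu_{k+n-2})$ converges in law to $(\nu,\dots,\nu)$ with $\nu\sim\Pi$. Let $J_N^0$ be $J_N$ with its diagonal removed. Lemma~\ref{cut}, the continuity of $m_n$ and Proposition~\ref{dos} give
\[
\limsup_N\Big|\E\int f\,d\mu_{J_N^0}-\int f\,d\mu_\Pi\Big|\le\frac{4\TV(f)}n.
\]
Since $n$ is arbitrary, the left side is zero.

Restore the diagonal one entry at a time. Adding $a_k$ is a rank-one perturbation that moves all eigenvalues in the same direction, by a total amount $|a_k|$. It therefore changes $\Tr f$ by at most $\min(\TV(f),\|f'\|_\infty|a_k|)$. By \eqref{C1}, $\E\int f\,d\mu_{J_N}\to\int f\,d\mu_\Pi$.

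Each of the $2N-1$ independent entries changes $\int f\,d\mu_{J_N}$ by at most $2\TV(f)/N$. The bounded differences inequality \cite{McD89} bounds the probability of a deviation $t$ from the mean by $2\exp(-Nt^2/(4\TV(f)^2))$. Apply Borel--Cantelli to a countable uniformly dense family of such $f$. Since $\mu_\Pi$ is a probability measure, this gives almost sure weak convergence.

\smallskip
\noindent\emph{Necessity: truncation.}
Put $\theta(R)=\int\nu([R,\infty))\,d\Pi(\nu)$. Then $\theta(R)\to0$, and \eqref{LTp} gives $\liminf_R\theta(R)\log R=0$. The map $\nu\mapsto\nu([R,\infty))$ is upper semicontinuous, so
\begin{equation}\label{tailc}
\limsup_N\frac1N\sum_{k<N}\p(c_k>R)\le\theta(R).
\end{equation}
Let $\mu_\Pi^R=\int\mu_{\nu^R}\,d\Pi(\nu)$. By \eqref{clip},
\begin{equation}\label{tailmu}
d_K(\mu_\Pi,\mu_\Pi^R)\le2\theta(R),\qquad\mu_\Pi(|x|\ge3R)\le4\theta(R).
\end{equation}

The assumed convergence also controls the tail of the diagonal. Let $J'$ be obtained from $J_N$ by replacing each $c_k$ by $c_k\wedge R$. Its off-diagonal part has norm at most $2R$. Weyl's perturbation inequality and \eqref{rank} give
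\[
\frac1N\#\{k:|a_k|>5R\}\le\mu_{J'}(|x|>3R)\le\mu_{J_N}(|x|\ge3R)+\frac4N\#\{k:c_k>R\}.
\]
Take expectations and use the Portmanteau theorem, \eqref{tailc} and \eqref{tailmu}. We obtain
\begin{equation}\label{taila}
\limsup_N\frac1N\sum_k\p(|a_k|>5R)\le8\theta(R).
\end{equation}
Let $J^R$ be obtained from $J'$ by setting to zero the diagonal entries with $|a_k|>5R$. Then
\begin{equation}\label{JR}
\|J^R\|_{\rm op}\le7R,\qquad\limsup_N\E\,d_K(\mu_{J_N},\mu_{J^R})\le10\theta(R).
\end{equation}

\smallskip
\noindent\emph{Necessity: the average defect.}
Apply Theorem~\ref{sumrule} to $J^R$, conditionally on the diagonal. Let $D_k^R$ denote the resulting defects, which are functions of the diagonal. The function
\[
f_R(x)=\log\big(1+\min(x^2,49R^2)\big)
\]
is bounded and continuous, and $\TV(f_R)=2\log(1+49R^2)$. It equals $\log(1+x^2)$ on the spectrum of $J^R$ and on the support of every $\mu_{\nu^R}$. Hence
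\[
\frac1N\sum_{k=1}^N\E D_k^R=\E\int f_R\,d\mu_{J^R}-\frac1N\sum_{k<N}\int f_R\,d\mu_{\nu_k^R}.
\]
The last average converges to $\int f_R\,d\mu_\Pi^R$, by \eqref{Pi} and Proposition~\ref{dos}. By assumption, $\E\int f_R\,d\mu_{J_N}\to\int f_R\,d\mu_\Pi$. Now \eqref{rank}, \eqref{tailmu} and \eqref{JR} give
\begin{equation}\label{avdefect}
\limsup_N\frac1N\sum_{k=1}^N\E D_k^R\le24\,\theta(R)\log(1+49R^2)=:\delta(R).
\end{equation}
Condition \eqref{LTp} ensures that $\liminf_R\delta(R)=0$.

\smallskip
\noindent\emph{Necessity: conclusion.}
Fix $\varepsilon,\eta>0$. The sequence $(\Pi_N)$ is tight, so there is a compact $\cK_0\subset\cP$ with $\Pi_N(\cK_0)\ge1-\eta$ for all $N$. The family $\{\nu^R:\nu\in\cK_0,\ R>0\}$ is tight, so its closure $\cK$ is compact. Choose $M$ with $8\theta(M/5)\le\eta$, and take $\kappa$ from Lemma~\ref{gap}. None of these choices depends on $R$.

Call an index $3\le k<N$ regular if
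\[
\nu_{k-2},\nu_{k-1},\nu_k\in\cK_0\qquad\text{and}\qquad|a_{k-1}|,|a_k|\le M.
\]
By \eqref{taila}, the expected proportion of other indices is at most $5\eta+o(1)$. Let $R$ be so large that $5R\ge M$ and $d(\nu,\nu^R)\le\varepsilon/2$ for all $\nu\in\cK_0$.

If $k$ is regular and $|a_k|+d(\nu_{k-1},\nu_k)\ge2\varepsilon$, then $|a_k|+d(\nu_{k-1}^R,\nu_k^R)\ge\varepsilon$. The entries $a_{k-1},a_k$ are unchanged in $J^R$, so Lemma~\ref{gap} gives $D_{k-1}^R+D_k^R\ge\kappa$. By \eqref{avdefect},
\[
\limsup_N\frac1N\sum_{k=2}^{N-1}\p\big(|a_k|+d(\nu_{k-1},\nu_k)\ge2\varepsilon\big)\le5\eta+\frac{2\delta(R)}\kappa.
\]
Let $R\to\infty$ along a sequence on which $\delta(R)\to0$, and then let $\eta\to0$. The left side vanishes for every $\varepsilon>0$. Since $d\le2$, this proves \eqref{C1} and \eqref{C2p}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i) and (ii)]
The map $\iota(t)=\cL(t|b|)$ from $[0,\infty)$ to $\cP$ is continuous. It is injective because, by (A1), $\E e^{-t|b|}$ is strictly decreasing in $t$. We have $\nu_{k,N}=\iota(|\sigma_{k,N}|)$. Thus (A2) gives \eqref{Pi} with $\Pi=\cL(\iota(T))$, and \eqref{LTp} becomes \eqref{LT}. Proposition~\ref{dos} gives $\mu_\Pi=\cL(TX)$.

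The restriction of $\iota$ to a compact interval is uniformly continuous and has a uniformly continuous inverse. By (A2), a suitable compact interval contains all but an arbitrarily small proportion of the values $|\sigma_{k,N}|$. Hence \eqref{C2} and \eqref{C2p} are equivalent, and Theorem~\ref{general} applies.
\end{proof}

\subsection{Wasserstein convergence}\label{s:W}

Say that a sequence of random probability measures $\rho_N$ on $\R$ has property $U_p$ if, for every $\varepsilon>0$,
\[
\lim_{R\to\infty}\limsup_N\p\Big(\int|x|^p\ind_{|x|>R}\,d\rho_N>\varepsilon\Big)=0.
\]
One may equally use the convex function $(|x|-R)_+^p$ as the integrand.

Let $\rho$ be deterministic with a finite $p$th moment. Convergence in $W_p$ is equivalent to weak convergence together with convergence of the $p$th absolute moment \cite[Definition~6.8 and Theorem~6.9]{V09}. Passing to subsequences and comparing $|x|^p$ with $|x|^p\wedge R^p$, we obtain
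\begin{equation}\label{Wp}
W_p(\rho_N,\rho)\to0\text{ in probability}\iff\rho_N\Rightarrow\rho\text{ in probability, and }U_p.
\end{equation}

\begin{lemma}\label{convex}
Let $\phi\ge0$ be even and convex, with $\phi(0)=0$. If $J$ has diagonal $(a_k)$ and edges $(c_k)$, then
\[
\max\Big(\sum_k\phi(a_k),\sum_k\phi(c_k)\Big)\le\Tr\phi(J)\le\sum_k\phi(3a_k)+\sum_k\phi(3c_k).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\sum_j\phi(\langle u_j,Ju_j\rangle)\le\Tr\phi(J)$ for every orthonormal family $(u_j)$. The standard basis $(e_k)$ gives the bound for the diagonal. Next use the vectors $(e_k\pm e_{k+1})/\sqrt2$, with $k$ of fixed parity. Since $\phi(t+c)+\phi(t-c)\ge2\phi(c)$, twice the sum of $\phi(c_k)$ over that parity is at most $\Tr\phi(J)$. Add the two parities.

For the upper bound, split $J$ into its diagonal, its even edges and its odd edges. The map $A\mapsto\Tr\phi(A)$ is convex, again by Jensen's inequality. Hence $\Tr\phi(J)\le\frac13\sum\phi(3a_k)+\frac23\sum\phi(3c_k)$.
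\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
By \eqref{clip}, $\p(|X|>2R)\le4\p(|b|>R)$, so $TX\in L^p$. Condition \eqref{LT} holds because $Tb\in L^1$. By (i) and (ii), weak convergence in probability to $\cL(TX)$ is equivalent to \eqref{C1} and \eqref{C2}. By Lemma~\ref{convex}, the ESDs have property $U_p$ if and only if the empirical measures of $(a_{k,N})$ and of $(\sigma_{k,N}b_k)$ both have it.

For the diagonal, apply \eqref{Wp} with $\rho=\delta_0$. It shows that \eqref{C1} and $U_p$ together are equivalent to $\frac1N\sum|a_{k,N}|^p\to0$ in probability.

For the edges, put $u_N(R)=\frac1N\sum_{k<N}|\sigma_{k,N}|^p\ind_{|\sigma_{k,N}|>R}$. Under (A2), convergence of $\frac1N\sum|\sigma_{k,N}|^p$ to $\E T^p$ is equivalent to
\begin{equation}\label{uN}
\lim_{R\to\infty}\limsup_Nu_N(R)=0.
\end{equation}
It remains to show that \eqref{uN} is equivalent to $U_p$ for the edges. We have
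\[
\E\,\frac1N\sum_{k<N}|\sigma_{k,N}b_k|^p\ind_{|\sigma_{k,N}b_k|>R^2}
\le u_N(R)\,\E|b|^p+u_N(0)\,\E\big[|b|^p\ind_{|b|>R}\big].
\]
Under \eqref{uN} the sequence $u_N(0)$ is bounded, and Markov's inequality gives $U_p$.

Conversely, choose $\delta>0$ with $\beta:=\p(|b|>\delta)>0$. The variable
\[
Z=\frac1N\sum_{k<N}|\sigma_{k,N}|^p\ind_{|\sigma_{k,N}|>R}\ind_{|b_k|>\delta}
\]
lies in $[0,u_N(R)]$ and has mean $\beta u_N(R)$. Hence $Z\ge\beta u_N(R)/2$ with probability at least $\beta/2$. Since
\[
\frac1N\sum_{k<N}|\sigma_{k,N}b_k|^p\ind_{|\sigma_{k,N}b_k|>\delta R}\ge\delta^pZ,
\]
property $U_p$ fails whenever \eqref{uN} fails.
\end{proof}

\subsection{An example at the logarithmic threshold}\label{s:ex}

Throughout this subsection, $b\equiv1$ and $a\equiv0$. We superpose periodic profiles at different scales so that their deviations from the scale mixture cancel exactly.

For $\ell\in\R$ and $h\ge1$, consider the $3$-periodic edge sequence with pattern
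\begin{equation}\label{pattern}
e^{(\ell+h)/2},\quad e^{\ell/2},\quad e^{\ell/2}.
\end{equation}
Cutting into blocks of whole periods, as in Proposition~\ref{dos}, shows that the ESD has a symmetric limit $\rho_{\ell,h}$. When $3\mid n$, the ESD of size $n$ is within $2/n$ of this limit in $d_K$. In particular, $\rho_{\ell,h}$ is weakly continuous in $(\ell,h)$.

Let $\widetilde\rho_{\ell,h}$ be the law of $tX$, where $t$ is independent of $X$ and is chosen uniformly among the three entries of \eqref{pattern}. By scaling, there is a function $\Delta_h$ such that
\begin{equation}\label{Delta}
\Delta_h(u+\ell)=\frac32\int\log(1+e^ux^2)\,d(\rho_{\ell,h}-\widetilde\rho_{\ell,h})(x),\qquad u\in\R.
\end{equation}
Dividing \eqref{eq:sumrule} by $N$ and letting $N\to\infty$ shows that $\Delta_h\ge0$. The next lemma shows that $\Delta_h$ is close to a tent function.

\begin{lemma}\label{tent}
For $h\ge1$ and $v\in\R$,
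\[
\Big|\Delta_h(v)-\tfrac12(h-|v|)_+\Big|\le4\sum_{j=-1}^1e^{-|v-jh|/2}.
\]
\end{lemma}

\begin{proof}
Take $u=0$ and $\ell=v$ in \eqref{Delta}. The recursion \eqref{rec} has transfer matrices $\left(\begin{smallmatrix}1&c_k^2\\1&0\end{smallmatrix}\right)$. Their product over one period has positive entries, trace $\Sigma=1+e^{v+h}+2e^v$ and determinant $-Q^2$, where $Q=e^{(3v+h)/2}$. Its Perron eigenvalue is $\lambda=\Sigma/2+\sqrt{\Sigma^2/4+Q^2}$, and
\[
\int\log(1+x^2)\,d\rho_{v,h}=\lim_N\frac2N\log P_N=\frac23\log\lambda.
\]
For the constant edge $e^{v/2}$ the corresponding integral is $2G(v)$, where $e^{G(v)}=\frac12+\sqrt{\frac14+e^v}$. Thus
\[
\Delta_h(v)=\log\lambda-G(v+h)-2G(v).
\]
Since $\max(1,e^{v/2})\le e^{G(v)}\le1+e^{v/2}$, we have $0\le G(v)-v_+/2\le e^{-|v|/2}$.

Put $B=\max(1,e^{v+h},Q)$. Then $B\le\lambda\le\Sigma+Q$, and so
\[
0\le\log\lambda-\log B\le\frac{\Sigma+Q-B}B\le
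\begin{cases}
4e^{v+h},&v\le-h,\\
e^{-(v+h)}+2e^{-h}+e^{(v-h)/2},&|v|\le h,\\
4e^{(h-v)/2},&v\ge h.
\end{cases}
\]
In these three ranges $B$ equals $1$, $e^{v+h}$ and $Q$, respectively. A direct check gives
\[
\log B-\tfrac12(v+h)_+-v_+=\tfrac12(h-|v|)_+.
\]
The error in the statement is therefore the difference of two nonnegative quantities, each at most the stated bound.
\end{proof}

\begin{proposition}\label{cancel}
There is a probability measure $\omega$ on $\R\times[1,\infty)$ such that $\omega(\ell+h>r)=O(1/r)$ as $r\to\infty$, and
\[
\int\rho_{\ell,h}\,d\omega=\int\widetilde\rho_{\ell,h}\,d\omega.
\]
\end{proposition}

\begin{proof}
We look for $\omega$ such that $\int\Delta_h(u+\ell)\,d\omega$ does not depend on $u$.

\smallskip
\noindent\emph{An approximate solution.}
By scale invariance, the number
\[
\gamma=\sum_\pm\int_0^\infty\tfrac12\big(h-|u\pm2h|\big)_+\frac{dh}{h^2}\in(0,\infty)
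\]
is the same for all $u\ne0$. The integrand is supported in $|u|/3\le h\le|u|$.

For $A\ge1$, let $\omega_1$ be the sum of the images of the measure
\[
\gamma^{-1}h^{-2}(1-A^2/h^2)_+\,dh\qquad(h>0)
\]
under the two maps $h\mapsto(\pm2h,h)$. This is a finite measure carried by $\{h\ge A\}$. Set
\[
F(u)=\int\Delta_h(u+\ell)\,d\omega_1,\qquad
F_0(u)=\int\tfrac12\big(h-|u+\ell|\big)_+\,d\omega_1.
\]
Put $\chi(u)=\min(1,A^2/u^2)$, with $\chi(0)=1$. Evaluating the factor $(1-A^2/h^2)_+$ at the endpoints of $[|u|/3,|u|]$ gives
\[
\chi\le1-F_0\le9\chi.
\]
By Lemma~\ref{tent},
\[
|F(u)-F_0(u)|\le\frac4\gamma\sum_{1\le|j|\le3}\int_A^\infty e^{-|u-jh|/2}\,\frac{dh}{h^2}
\le C\min(A^{-2},u^{-2})=\frac C{A^2}\chi(u),
\]
where $C$ does not depend on $A$. Indeed, each exponential has integral at most $4$ in $h$, which gives the bound by $A^{-2}$. For the bound by $u^{-2}$, use $h^{-2}\le36u^{-2}$ when $h\ge|u|/6$, and $|u-jh|\ge|u|/2$ otherwise. Fix $A\ge1$ with $A^2\ge2C$. Then
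\begin{equation}\label{remainder}
\tfrac12\chi\le1-F\le10\chi.
\end{equation}

\smallskip
\noindent\emph{The exact correction.}
Let $K=\Delta_1$. This function is nonnegative, and it decays exponentially by Lemma~\ref{tent}. Define $\omega$ by
\[
\int g\,d\omega=\iint g(\ell-v,h)K(v)\,dv\,d\omega_1(\ell,h)+\int g(-v,1)\big(1-F(v)\big)\,dv.
\]
By \eqref{remainder}, $\omega$ is a finite, positive, nonzero measure. We have $\omega_1(|\ell|+h>r)=O(1/r)$ and $\int_{|v|>r}\chi=O(1/r)$. Together with the decay of $K$, these give $\omega(\ell+h>r)=O(1/r)$. By Tonelli's theorem,
\begin{equation}\label{const}
\int\Delta_h(u+\ell)\,d\omega=K*F(u)+K*(1-F)(u)=\int_\R K.
\end{equation}
Normalize $\omega$ to have mass one. The left side of \eqref{const} remains a finite constant.

\smallskip
\noindent\emph{Equality of the measures.}
Let $\rho=\int\rho_{\ell,h}\,d\omega$ and $\widetilde\rho=\int\widetilde\rho_{\ell,h}\,d\omega$. By \eqref{Delta}, $|\Delta_h'|\le3/2$, so we may differentiate \eqref{const} under the integral sign. This gives
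\[
\int\frac{e^ux^2}{1+e^ux^2}\,d(\rho-\widetilde\rho)(x)=0,\qquad u\in\R.
\]
Both measures are symmetric probability measures. Their Stieltjes transforms therefore agree on the positive imaginary axis, and $\rho=\widetilde\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Choose a deterministic sequence $(\ell_j,h_j)$ whose empirical measures converge weakly to $\omega$. Almost every i.i.d.\ sample from $\omega$ has this property. For large $N$, let $n=3\lfloor\sqrt N/3\rfloor$ and divide the $N$th row of the profile into $\lfloor N/n\rfloor$ consecutive blocks of length $n$. Fill the $j$th block with the pattern \eqref{pattern} for $(\ell_j,h_j)$. Set the remaining $O(\sqrt N)$ entries equal to $1$.

Then (A2) holds. To sample $T$, one draws $(\ell,h)$ from $\omega$ and chooses one of the three entries of \eqref{pattern} uniformly. Hence $\cL(TX)=\widetilde\rho$, and
\[
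\p(T>R)\le\omega(\ell+h>2\log R)=O(1/\log R).
\]
Deleting the edges between blocks shows that $\mu_{X_N^\sigma}$ is within $O(N^{-1/2})$, in $d_K$, of the average of the measures $\rho_{\ell_j,h_j}$. By Proposition~\ref{cancel},
\[
\mu_{X_N^\sigma}\Rightarrow\rho=\widetilde\rho=\cL(TX).
\]
On the other hand, the average in \eqref{C2} converges to
\[
\frac23\int1\wedge\big(e^{\ell/2}(e^{h/2}-1)\big)\,d\omega>0.
\]

To make the tail constant small, use this construction on a fixed proportion $t\in(0,1)$ of the row and put $\sigma=1$ on the rest. The limiting ESD and the scale mixture both become $t\rho+(1-t)\mu_b$. Condition \eqref{C2} still fails, and $\p(T>R)$ is multiplied by $t$ for $R>1$. Choosing $t$ small completes the proof.
\end{proof}

\section*{Remarks and open questions}

\begin{remark}[Dependent diagonals]
The proof of necessity in Theorem~\ref{general} conditions on the whole diagonal. That implication, and the first assertion of Theorem~\ref{main}{\rm(ii)}, therefore hold for any joint law of the diagonal entries, provided that the diagonal is independent of the edges.
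\end{remark}

\begin{remark}[Varying edge laws]
Theorem~\ref{general} covers families that are not dilations of one law. For example, take a zero diagonal and independent Bernoulli edges whose parameters $p_{k,N}$ have a limiting empirical distribution. The ESD converges to the corresponding mixture of the homogeneous Bernoulli limits if and only if $\frac1N\sum_k|p_{k+1,N}-p_{k,N}|\to0$.
\end{remark}

\begin{question}[The role of the law of $b$]
The example in Section~\ref{s:ex} has bounded $b$ and heavy-tailed $T$. We do not know whether heavy tails of $b$ alone can destroy the converse. Does Theorem~\ref{main}{\rm(ii)} hold for bounded $T$ and every $b\not\equiv0$?
\end{question}

\begin{question}[Band matrices]
The sum rule uses the scalar recursion \eqref{rec}. Is there a corresponding identity for block tridiagonal matrices with independent off-diagonal blocks, and what notion of local constancy would it detect?
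\end{question}

\end{document}
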